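\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}_\ell^\bot}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bXi}{\bm{\Xi}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\tilde{\mathbf{w}}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\xh}{\hat{\mathbf{x}}}

\begin{document}

\title{The APC Algorithm for Noisy Linear Systems:\\ A Short Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Accelerated projection-based consensus (APC) solves a system of linear equations with one server and many agents. Zhang, Xue, Qi, and Wang derived a closed-form expression for its error under additive noise from the Jordan form of the matrix that updates all agents and the server together. This paper gives a short derivation that never forms that matrix. Averaging the agents' updates shows that the server runs the heavy-ball method, and the resulting recursion factors into two first-order ones. The published result needs two corrections: its noise term has a spurious factor $1/(1+\eta)$, where $\eta$ is the server's parameter, and its transient is in general of order $t\alpha^t$ rather than $\alpha^t$, where $\alpha$ is the convergence rate. We prove the corrected theorem under the original hypotheses, with an exact transient and a sharp bound at every iteration $t$.
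\end{abstract}

\begin{IEEEkeywords}
Linear equations, distributed algorithms, additive noise, heavy-ball method, error analysis.
\end{IEEEkeywords}

\section{Introduction}

Linear systems in signal processing and learning are often too large, or too dispersed, for a single machine. The APC algorithm of \emph{Azizan-Ruhi}, \emph{Lahouti}, \emph{Avestimehr}, and \emph{Hassibi} \cite{APC} shares the equations among $M$ agents, whose estimates of the $s$ unknowns are combined by a server. It has been applied to load flow calculation \cite{Jia} and compared with gradient methods \cite{CGC,VPBA}. The treatments of APC in \cite{APC,CGC,VPBA} assume that the equations have an exact solution.

\emph{Zhang}, \emph{Xue}, \emph{Qi}, and \emph{Wang} \cite{ZXQW} took up the noisy case. Their main result \cite[Theorem 3]{ZXQW} splits the server's error into a constant noise term and a decaying transient. Both \cite{APC} and \cite{ZXQW} work with a non-Hermitian state matrix $\bG$ of order $(M+1)s$. The former finds its eigenvalues by a Schur complement. The latter starts from these eigenvalues and goes on to a Neumann series, eigenvectors, geometric multiplicities, and powers of Jordan blocks, in seven lemmas and two preliminary theorems.

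However, the server's error can be found without any of these steps. We show that it obeys a two-step recursion in which the agents do not appear (see Lemma 1), and we solve that recursion by factoring it (see Theorem 1). The only outside fact used is that a Hermitian matrix has an orthonormal eigenbasis. The statement printed in \cite{ZXQW} is false, already for one equation in one unknown, so Theorem 1 is its corrected form. We add no hypothesis, and we show that both corrections are forced (see Remarks 2 and 3).

Several ingredients are known. It is shown in \cite[Proposition 2 and Section 6]{APC} that APC contains the block Cimmino method, and that Polyak's heavy-ball method \cite{Polyak}, applied to normalized equations, has the same \emph{rate} as APC. Lemma 1 says that the two methods have the same \emph{iterates}, with or without noise; we have not seen this stated before. The elimination behind it resembles the classical link between over-relaxation and second-order Richardson iteration \cite{GV}. Factoring a recursion is a textbook device, and closed forms and $O(t\alpha^t)$ bounds for the heavy-ball method are standard; see \cite[Theorem B.2]{Goujaud} for a version with Chebyshev polynomials. The weighted least-squares limit is familiar from Cimmino's method \cite{Popa}. None of these results is assumed below.

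\emph{Notations}: The Euclidean norm is $\|\cdot\|_2$, the conjugate transpose is $(\cdot)^H$, the identity matrix is $\bI$, and $\mathrm{j}^2=-1$. For a nonzero row vector $\mathbf{a}$, put $\mathbf{a}^\dag=\mathbf{a}^H/\|\mathbf{a}\|_2^2$. We take $0^0=1$, and empty sums are zero.

\section{Model}

The setting is that of \cite{ZXQW}. A vector $\bx^*\in\mathbb{C}^s$ is to be estimated from
\begin{equation}\label{model}
\by=\bA\bx^*+\bw,
\end{equation}
where $\bA\in\mathbb{C}^{M\times s}$ has rank $s$ and the noise $\bw\in\mathbb{C}^M$ is arbitrary. Agent $\ell$ holds the entry $y_\ell$ and the row $\bA_\ell$, which must be nonzero for the algorithm to be defined. Let $\bP=\bI-\bA_\ell^\dag\bA_\ell$.

\emph{Algorithm 1 (APC \cite{APC})}: Write $\mm(t)=\frac1M\sum_{\ell=1}^M\bx_\ell(t)$ for the mean of the agents' estimates. Start from $\bx_\ell(0)=\bA_\ell^\dag y_\ell$ and $\xb(0)=\mm(0)$. For $t\ge0$, the agents and then the server compute
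\begin{align}
\bx_\ell(t+1)&=\bx_\ell(t)+\gamma\bP\big(\xb(t)-\bx_\ell(t)\big),\label{agent}\\
\xb(t+1)&=\eta\,\mm(t+1)+(1-\eta)\,\xb(t).\label{server}
\end{align}

The parameters are chosen from the spectrum of
\begin{equation}\label{X}
\bX=\frac1M\sum_{\ell=1}^M\bA_\ell^\dag\bA_\ell=\frac1M\bA^H\bXi\bA,
\end{equation}
where $\bXi=\mathrm{diag}(\|\bA_1\|_2^{-2},\dots,\|\bA_M\|_2^{-2})$. This matrix is Hermitian and positive definite, and its trace is $1$. Let $\bv_1,\dots,\bv_s$ be orthonormal eigenvectors, with eigenvalues $1\ge\theta_1\ge\dots\ge\theta_s>0$.

\emph{Remark 1}: With $p=\sqrt{\theta_1}$ and $q=\sqrt{\theta_s}$, the parameters and the rate of \cite{ZXQW} are
\begin{align}
\gamma,\ \eta&=\frac{2(1+pq)\mp2\sqrt{(1-p^2)(1-q^2)}}{(p+q)^2},\label{param}\\
\alpha&=\frac{p-q}{p+q}\in[0,1),
\end{align}
where $\gamma$ takes the minus sign. Since $(1+pq)^2-(1-p^2)(1-q^2)=(p+q)^2$, we have $\gamma\eta=4/(p+q)^2$ and $\gamma+\eta=(1+pq)\gamma\eta$. Hence
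\begin{gather}
(\gamma-1)(\eta-1)=1-pq\gamma\eta=\alpha^2,\label{mom}\\
\gamma\eta\theta_1=(1+\alpha)^2,\qquad\gamma\eta\theta_s=(1-\alpha)^2.\label{ends}
\end{gather}
By (\ref{ends}), each $c_i=(1+\alpha^2-\gamma\eta\theta_i)/2$ lies between $c_1=-\alpha$ and $c_s=\alpha$. Therefore the numbers
\begin{equation}\label{roots}
\xi_i,\ \zeta_i=c_i\pm\mathrm{j}\sqrt{\alpha^2-c_i^2}
\end{equation}
have modulus $\alpha$, sum $2c_i$, and product $\alpha^2$. They appear in \cite{APC,ZXQW} as eigenvalues of $\bG$, a fact we do not need.

\section{Analysis}

This section states the results and compares them with \cite{ZXQW}. The proofs are in the Appendix. We first absorb the noise into the point from which the error is measured.

\emph{Definition 1}: Let
\begin{equation}\label{xhat}
\xh=\bx^*+\frac1M\bX^{-1}\bA^H\bXi\bw,\qquad\bu(t)=\xb(t)-\xh,
\end{equation}
and set $\bu(-1)=\bu(0)$.

By (\ref{model}) and (\ref{X}),
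\begin{equation}\label{normal}
\bX\xh=\frac1M\bA^H\bXi\by=\frac1M\sum_{\ell=1}^M\bA_\ell^\dag y_\ell=\xb(0).
\end{equation}
So $\xh$ is the least-squares solution of $\bA\bx=\by$ with weights $\bXi$, and $\bu(0)=(\bX-\bI)\xh$.

\emph{Lemma 1}: For any $\gamma,\eta$ and all $t\ge0$,
\begin{align}
\bu(t+1)={}&\bu(t)-\gamma\eta\bX\bu(t)\nonumber\\
&+(\gamma-1)(\eta-1)\big(\bu(t)-\bu(t-1)\big).\label{hb}
\end{align}

This is the heavy-ball recursion, started at rest. Solving it gives the main result.

\emph{Theorem 1}: Run Algorithm 1 with the parameters (\ref{param}). For all $\bx^*$, $\bw$, and $t\ge0$,
\begin{equation}\label{main}
\xb(t)-\bx^*=\frac1M\bX^{-1}\bA^H\bXi\bw+\bu(t),
\end{equation}
where the transient is given by
\begin{align}
\bu(t)&=\sum_{i=1}^s r_i(t)\,\bv_i\bv_i^H(\bX-\bI)\xh,\label{trans}\\
r_i(t)&=\xi_i^t+(1-\xi_i)\sum_{k=1}^t\zeta_i^k\xi_i^{t-k},\label{r}
\end{align}
and satisfies
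\begin{equation}\label{bound}
\|\bu(t)\|_2\le\big(1+(1+\alpha)t\big)\,\alpha^t\,\|\bu(0)\|_2.
\end{equation}

The error thus tends to the first term of (\ref{main}), and the transient is $O(\rho^t)$ for every $\rho>\alpha$. Taking $\bw=\mathbf{0}$ recovers convergence to $\bx^*$ at the exponential rate $\alpha$ found in \cite{APC}. The agents' estimates, which are treated in \cite[Theorem 2]{ZXQW}, follow from the server's.

\emph{Corollary 1}: For each $\ell$, as $t\to\infty$,
\[
\bx_\ell(t)=\bA_\ell^\dag y_\ell+\bP\xh+O(t\alpha^t).
\]

The remaining remarks are not used in the proofs. They compare Theorem 1 with \cite[Theorem 3]{ZXQW}, which reads
\begin{equation}\label{printed}
\xb(t)-\bx^*=\frac{\bX^{-1}\bA^H\bXi\bw}{(1+\eta)M}+\frac{\bX^{-1}\bar{\bm\epsilon}}{\gamma(1+\eta)}.
\end{equation}
There the errors of the agents and the server are stacked in a vector $\bd(t)$, modeled by $\bd(t+1)=\bG\bd(t)+\bw_d$, and
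\begin{align*}
\bm\epsilon&=\bG^t\big((\bI-\bG)\bd(0)-\bw_d\big),\\
\bar{\bm\epsilon}&=\big[\tfrac1M\bI\ \cdots\ \tfrac1M\bI\ \ \bI\big]\bm\epsilon.
\end{align*}
The accompanying proof asserts $\|\bar{\bm\epsilon}\|_2=O(\alpha^t)$. The matrix $\bXi$ is not defined in \cite{ZXQW}, but that proof requires $\bA^H\bXi\bw=\sum_\ell\bA_\ell^\dag\tilde w_\ell$, in agreement with our definition.

\emph{Remark 2 (The factor $1/(1+\eta)$ must be removed)}: Take $M=s=1$ and $\bA=1$. Then $\gamma=\eta=1$ and $\xb(t)=\by$, so the error is $\bw$. Here $\bG$ is zero, so (\ref{printed}) gives $\bw/2$ for $t\ge1$.

Two steps of \cite{ZXQW} are responsible. Its equation (12) identifies $\xb(t)$ with $\mm(t)$, which in general fails when $\eta\ne1$. Its equation (19) sets the last block of $\bw_d$ to zero, whereas substituting the agents' updates into (\ref{server}) gives $\frac{\gamma\eta}{M}\bA^H\bXi\bw$.

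\emph{Remark 3 (The factor $t$ is needed)}: Since $\xi_1=\zeta_1=-\alpha$, formula (\ref{r}) gives
\[
r_1(t)=\big(1+(1+\alpha)t\big)(-\alpha)^t.
\]
For every $\bA$, the bound (\ref{bound}) is therefore an equality at all $t$ when $\xh=\bv_1$. If $\alpha>0$, then $s\ge2$ and $\theta_1<1$, so the transient fails to be $O(\alpha^t)$ whenever $\bv_1^H\xh\ne0$, even without noise. The factor is lost in \cite{ZXQW} after equation (41), where powers of $2$-by-$2$ Jordan blocks are taken to be $O(\alpha^t)$.

\emph{Remark 4 (The transient in terms of $\bm\epsilon$)}: Once $\bw_d$ is repaired, $\bm\epsilon=\bG^t(\bd(0)-\bd(1))=\bd(t)-\bd(t+1)$. Equations (\ref{avg}) and (\ref{s1}) of the Appendix rearrange to
\[
\bX\bu(t)=\tfrac{1-\gamma}{\gamma}\big(\mm(t)-\mm(t+1)\big)+\tfrac1\eta\big(\xb(t)-\xb(t+1)\big).
\]
The last term of (\ref{printed}) should thus be
\[
\bu(t)=\bX^{-1}\big[\tfrac{1-\gamma}{\gamma M}\bI\ \cdots\ \tfrac{1-\gamma}{\gamma M}\bI\ \ \tfrac1\eta\bI\big]\bm\epsilon,
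\]
and (\ref{trans}) evaluates it explicitly.

\section{Numerical Results}

The following example can be checked by hand and shows both corrections. Let
\[
\bA=\begin{bmatrix}4&3\\4&-3\end{bmatrix},\quad
\bx^*=\begin{bmatrix}0\\22\end{bmatrix},\quad
\bw=\begin{bmatrix}9\\-9\end{bmatrix}.
\]
Then $\bX=\mathrm{diag}(16/25,9/25)$, $\gamma=50/49$, $\eta=2$, $\alpha=1/7$, and $\xh=(0,25)^T$. Table \ref{tab} lists the exact iterates obtained from (\ref{agent}) and (\ref{server}). The vector $\bx_2(t)$ is $\bx_1(t)$ with its first entry negated.

\begin{table}[htbp]
\caption{Exact iterates of Algorithm 1}\label{tab}
\centering
\begin{tabular}{c|c|c|c}
$t$&$\bx_1(t)^T$&$\xb(t)^T$&$\|\bu(t)\|_2/\alpha^t$\\\hline
0&$(12,9)$&$(0,9)$&$112/7$\\
1&$(372,729)/49$&$(0,1017)/49$&$208/7$\\
2&$(660,7695)/343$&$(0,8271)/343$&$304/7$\\
3&$(948,58761)/2401$&$(0,59625)/2401$&$400/7$
\end{tabular}
\end{table}

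Theorem 1 gives
\[
\xb(t)-\bx^*=\Big(0,\ 3-16\big(1+\tfrac67t\big)7^{-t}\Big)^T,
\]
which matches every row. The limiting error is $(0,3)^T$, while (\ref{printed}) predicts $(0,1)^T$. The last column grows linearly in $t$.

\section{Conclusion}

The APC server performs the heavy-ball iteration for a weighted least-squares problem. This identity replaces the Jordan analysis of \cite{ZXQW} by one average and one scalar factorization. It yields the corrected error formula for arbitrary additive noise, together with a sharp bound on the transient.

\section*{Appendix: Proofs of Main Results}

\emph{Proof of Lemma 1}: Since $\bA_\ell\bx_\ell(0)=y_\ell$ and $\bA_\ell\bP=\mathbf{0}$, we have $\bA_\ell\bx_\ell(t)=y_\ell$ for all $t$. So (\ref{agent}) reads
\begin{align}
\bx_\ell(t+1)-\xb(t)={}&(1-\gamma)\big(\bx_\ell(t)-\xb(t)\big)\nonumber\\
&-\gamma\bA_\ell^\dag\big(\bA_\ell\xb(t)-y_\ell\big).\label{local}
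\end{align}
Averaging over $\ell$ and using (\ref{X}) and (\ref{normal}), we get
\begin{equation}\label{avg}
\mm(t+1)-\xb(t)=(1-\gamma)\big(\mm(t)-\xb(t)\big)-\gamma\bX\bu(t).
\end{equation}
The server rule (\ref{server}), at this step and the previous one, gives
\begin{align}
\eta\big(\mm(t+1)-\xb(t)\big)&=\bu(t+1)-\bu(t),\label{s1}\\
\eta\big(\mm(t)-\xb(t)\big)&=(1-\eta)\big(\bu(t)-\bu(t-1)\big).\label{s2}
\end{align}
Equation (\ref{s2}) also holds at $t=0$, where both sides vanish. Multiply (\ref{avg}) by $\eta$ and substitute (\ref{s1}) and (\ref{s2}) to obtain (\ref{hb}). \hfill$\blacksquare$

\emph{Proof of Theorem 1}: Equation (\ref{main}) restates (\ref{xhat}), so the task is to compute $\bu(t)$. Fix $i$, put $z_t=\bv_i^H\bu(t)$, and write $\xi,\zeta$ for $\xi_i,\zeta_i$. Lemma 1 and (\ref{mom}) give $z_{t+1}=2c_iz_t-\alpha^2z_{t-1}$. By (\ref{roots}), this is
\[
z_{t+1}-\xi z_t=\zeta\,(z_t-\xi z_{t-1}).
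\]
As $z_{-1}=z_0$, it follows that
\[
z_t=\xi z_{t-1}+\zeta^t(1-\xi)z_0.
\]
Iterating gives $z_t=r_i(t)z_0$, which is (\ref{trans}). In (\ref{r}), the power $\xi^t$ and each of the $t$ summands have modulus $\alpha^t$, and $|1-\xi|\le1+\alpha$. Hence $|r_i(t)|\le(1+(1+\alpha)t)\alpha^t$ for every $i$, and (\ref{bound}) follows because the $\bv_i$ are orthonormal. \hfill$\blacksquare$

\emph{Proof of Corollary 1}: Put $\bu_\ell(t)=\bx_\ell(t)-\bA_\ell^\dag y_\ell-\bP\xh$. Then (\ref{local}) becomes
\[
\bu_\ell(t+1)=(1-\gamma)\bu_\ell(t)+\gamma\bP\bu(t).
\]
The numbers $\gamma-1\le\eta-1$ have product $\alpha^2$ and sum $2(2-p^2-q^2)/(p+q)^2\ge0$, so $0\le\gamma-1\le\alpha$. If $\alpha=0$, then $\gamma=1$, and (\ref{bound}) gives $\bu_\ell(t)=\mathbf{0}$ for $t\ge2$. If $\alpha>0$, then $\theta_1<1$, so $\gamma<\eta$ and $\gamma-1<\alpha$. In the estimate
\[
\|\bu_\ell(t)\|_2\le(\gamma-1)^t\|\bu_\ell(0)\|_2+\gamma\sum_{k=0}^{t-1}(\gamma-1)^k\|\bu(t-1-k)\|_2,
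\]
the right side is then $O(t\alpha^t)$, by (\ref{bound}) and the convergence of $\sum_k((\gamma-1)/\alpha)^k$. \hfill$\blacksquare$

\end{document}
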